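# The exponents in the best approximation by power series with non-negative coefficients at an endpoint singularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be the metric projection of $L^2([0,1],t^{2a-1}dt)$, $a>0$, onto the cone of power series with non-negative coefficients. Suppose that $w$ lies outside the cone and that, up to a function analytic at $t=1$, it is a power series with coefficients $cn^{-1-\alpha}(1+O(n^{-\varepsilon}))$, $c\neq0$. We prove that either $Pw$ is a polynomial, or its large exponents form isolated blocks $\{n_k\}$ or $\{n_k,n_k+1\}$. In the second case there is an integer $m\ge0$ such that either $\alpha<2m+\frac12$ and $\log n_k\sim2\pi\sqrt{k/(4m+1-2\alpha)}$, or $\alpha=2m+\frac12$ and $n_{k+1}/n_k$ has a limit in $(1,\infty]$. All admissible pairs $(\alpha,m)$ occur. For $w=\lambda-(1-t)^\alpha$ with $\lambda,\alpha\in(0,1)$, the projection is a polynomial if $\alpha>\frac12$, its exponents grow geometrically if $\alpha=\frac12$, and they grow root-exponentially if $\alpha<\frac12$.

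## 1. Introduction

### 1.1. The support of the metric projection

Write $\mathbb N=\{0,1,2,\dots\}$. For $a>0$ let $\mathscr H_a=L^2([0,1],t^{2a-1}dt)$, with real scalars, and set
$$\mathcal A_+=\Big\{\sum_{n\ge0}u_nt^n\ \Big|\ u_n\ge0,\ \text{the series converges in }\mathscr H_a\Big\}.$$
Approximation from cones of this kind arises in the spectral theory of positive operators, cf. [9, 13], and in the study of completely monotone functions, cf. [4, 6].

Qiu and Wang [10, Theorem 1.1] proved that $\mathcal A_+$ is closed. So each $w\in\mathscr H_a$ has a nearest point $Pw=\sum u_nt^n$ in $\mathcal A_+$. By [10, Proposition 1.3], it is the unique $u\in\mathcal A_+$ such that
$$\langle w-u,t^n\rangle\le0\ \text{ for all }n\in\mathbb N,\quad\text{with equality if }u_n>0.\tag{1.1}$$
They identify the determination of the *support*
$$S(w)=\{n\in\mathbb N\mid u_n>0\}$$
as the main obstacle to computing $Pw$. They find it for power functions and certain indicator functions, and in all these examples it has at most four elements.

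For a general $w\notin\mathcal A_+$, Müntz's theorem and (1.1) give $\sum_{n\in S(w)}1/(n+1)<\infty$. We shall see that a power-type singularity of $w$ at $t=1$ forces much more.

### 1.2. Functions with a singularity at the endpoint

**Definition.** Let $\alpha>-\frac12$. A function $w\in\mathscr H_a$ *has a singularity of order $\alpha$* if $w=f+g$, where $g\in\mathscr H_a$ agrees near $1$ with a function analytic at $1$, and
$$f=\sum_{n\ge0}f_nt^n,\qquad f_n=c\,n^{-1-\alpha}\big(1+O(n^{-\varepsilon})\big)\quad\text{for some }c\ne0,\ \varepsilon>0.\tag{1.2}$$

Examples are $(1-t)^\alpha$ for $\alpha\notin\mathbb N$ and $(1-t)^\alpha\log(1-t)$ for $\alpha\in\mathbb N$. Away from $t=1$, only square integrability is required.

A *block* of $S(w)$ is a maximal set of consecutive integers in $S(w)$. We denote by $n_k$ the least element of the $k$-th block.

**Theorem 1.1.** *Let $w\in\mathscr H_a\setminus\mathcal A_+$ have a singularity of order $\alpha$, and assume that $Pw$ is not a polynomial. Then $c>0$, the set $S(w)$ has infinitely many blocks, and all but finitely many of them have one or two elements. Moreover, there is $m=m(w)\in\mathbb N$ with $\alpha\le2m+\frac12$ for which the following holds.*

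(i) *If $\alpha<2m+\frac12$, then*
$$\log n_k\sim2\pi\sqrt{\frac{k}{4m+1-2\alpha}}\qquad(k\to\infty).$$

(ii) *If $\alpha=2m+\frac12$, then $n_{k+1}/n_k$ converges to a limit $Q\in(1,\infty]$.*

Thus in case (i) the weight and the whole function $g$ affect the growth law only through one integer. The next result bounds this integer and shows that the list in Theorem 1.1 cannot be shortened.

**Theorem 1.2.** (a) *Under the assumptions of Theorem 1.1, suppose that $w=\sum w_nt^n$ on $[0,1)$ and that the sequence $(w_n)$ changes sign $\ell<\infty$ times. Then $2m(w)+1\le\ell$.*

(b) *For all $a>0$, $m\in\mathbb N$ and $\alpha\in(-\frac12,2m+\frac12]$, there is a function $w$ which satisfies the assumptions of Theorem 1.1 with this $\alpha$ and has $m(w)=m$.*

**Remark.** The closest earlier results concern rational approximation of prescribed degree. Root-exponential behaviour at a singularity was discovered by Newman [8]. The poles of best uniform approximants were located by Stahl [11], see also [14]. For best $L^2$ approximants of Markov functions whose singularities stay away from the boundary, see [2, 15]. These works treat sequences of approximants with free poles. Theorem 1.1 concerns a single minimizer with integer exponents, whose sparsity is caused by positivity alone. I know of no earlier growth law for such a support.

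### 1.3. Applications in function theory

For the simplest singular functions we obtain a sharp transition.

**Theorem 1.3.** *Let $a>0$, $\lambda,\alpha\in(0,1)$ and $w=\lambda-(1-t)^\alpha$.*

(i) *If $\alpha>\frac12$, then $Pw$ is a polynomial.*

(ii) *If $\alpha=\frac12$, then $S(w)$ is infinite and $n_{k+1}/n_k\to Q$ with $1<Q<\infty$.*

(iii) *If $\alpha<\frac12$, then $S(w)$ is infinite and $\log n_k\sim2\pi\sqrt{k/(1-2\alpha)}$.*

**Remark.** If $w(t)\to+\infty$ as $t\to1$, no polynomial $u$ satisfies (1.1). Hence Theorems 1.1 and 1.2(a) give $\log n_k\sim2\pi\sqrt k$ for $w=\log\frac1{1-t}-\lambda$, whatever $\lambda>0$ is. For $\lambda=0$, by contrast, every positive integer is an exponent.

**Corollary 1.4.** *Let $w\in\mathscr H_a\setminus\mathcal A_+$ be semi-algebraic. Then $Pw$ is a polynomial, or $n_{k+1}/n_k$ has a limit in $(1,\infty]$, or $(\log n_k)^2/(\pi^2k)$ tends to a positive rational number.*

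**Remark.** The examples of [10] are set in $L^2([-1,1])$. Writing $w(t)=w_e(t^2)+t\,w_o(t^2)$ identifies this space with $\mathscr H_{1/4}\oplus\mathscr H_{3/4}$, and its cone with $\mathcal A_+\oplus\mathcal A_+$. Our results therefore apply to the even and the odd exponents separately. For instance, the semicircle $\lambda-\sqrt{1-t^2}$ with $0<\lambda<1$ falls under Theorem 1.3(ii).

**Remark.** The possibility is raised in [10] that the indicator functions of intervals $[t_0,1]\subset[-1,1]$ have arbitrarily large supports. This does not happen. Each of $w_e,w_o$ vanishes on an initial interval, possibly empty, and is non-increasing afterwards. Its error of approximation thus changes sign at most twice. By Descartes' rule, a non-zero function of this kind is orthogonal to at most two monomials. So the projection has at most four terms.

**Remark.** We do not compute $Q$ in terms of $w$, and we leave open whether $Q=\infty$ occurs.

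### 1.4. Scheme of the proof

In §2 we divide the Laplace transform of $w-Pw$ by a Blaschke product. Its zeros come in pairs, a lattice version of the double interpolation conditions of [7]. In §3 we rescale the resulting identity and compare the signs of its two sides. This uses weak convergence of arguments of Pick functions, as in value distribution theory [3].

In §4 we compare with the critical weight $s^{-1/2}$, by a device modelled on A. Markov's monotonicity theorem for zeros of orthogonal polynomials [12, §6.12]. For non-critical $\alpha$ this forces the zeros to become dense on the logarithmic scale. For critical $\alpha$ a conserved quantity leads to Zolotarev's elliptic functions [1]. Three auxiliary lemmas are proved in the Appendix.

## 2. Factorization of the error

In §§2–4, $w=f+g$ satisfies the assumptions of Theorem 1.1. Constants may depend on $w$ and $a$. The number $\varepsilon\in(0,\frac12)$ may decrease from line to line.

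### 2.1. Moments

The map $v\mapsto e^{-ay}v(e^{-y})$ identifies $\mathscr H_a$ with $L^2(\mathbb R_+)\subset L^2(\mathbb R)$. It sends $t^n$ to $e_{n+a}$, where $e_s(y)=e^{-sy}\mathbf 1_{y>0}$. We work in the variable $y$ and put $\Lambda=a+\mathbb N$.

After moving a polynomial from $f$ to $g$, we may assume that $cf_n>0$ for all $n$. Continue $g$ analytically to a small interval on the left of $0$, and by zero beyond it. There are measures $\mu\ge0$ and $\nu$ on $\Lambda$ with
$$u:=Pw=\int e_s\,d\mu(s),\qquad f=\int e_s\,d\nu(s),\qquad \nu\{s\}=cs^{-1-\alpha}(1+O(s^{-\varepsilon})).$$
Set $r=w-u=f-u+g\mathbf 1_{y>0}$ and $R(x)=\int_0^\infty r(y)e^{-xy}dy$. Then $R$ is a non-zero element of the Hardy space $H^2$ of the right half-plane. By (1.1),
$$R\le0\ \text{ on }\Lambda,\qquad R=0\ \text{ on }\operatorname{supp}\mu .$$

For a measure $\tau$ on $\Lambda$ write $C_\tau(z)=\int\frac{d\tau(s)}{s-z}$ and $M_j(\tau)=\int s^jd\tau$. If $\tau\ge0$ and $M_{k-1}(\tau)<\infty$, then
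$$C_\tau(z)=-\sum_{0\le j<k}\frac{M_j(\tau)}{z^{j+1}}+\frac{C_{s^k\tau}(z)}{z^k},\qquad xC_{s^k\tau}(-x)\uparrow M_k(\tau)\quad(x\to\infty).\tag{2.1}$$

For $v\in L^2(\mathbb R)$ put $v^\sharp(z)=\int_0^\infty ve^{zy}dy$ if $\Re z<0$, and $v^\sharp(z)=-\int_{-\infty}^0ve^{zy}dy$ if $\Re z>0$. If $v$ is analytic at $0$, integration by parts gives the asymptotic expansion
$$v^\sharp(z)\sim\sum_{j\ge0}(-1)^{j+1}v^{(j)}(0)z^{-j-1}\quad\text{as }z\to\infty\text{ in }\Sigma:=\{|\Re z|\ge|z|/2\}.\tag{2.2}$$

Let $q=\lceil\alpha\rceil\in\mathbb N$ and $\gamma=q-\alpha\in[0,1)$. The moment $M_j(\nu)$ is finite exactly when $j<q$.

**Lemma 2.1.** *We have $c>0$, and $M_j(\mu)=M_j(\nu)+(-1)^jg^{(j)}(0)$ for $0\le j<q$.*

*Proof.* The function $R(-z)=C_\nu(z)-C_\mu(z)+g^\sharp(z)$ vanishes along a sequence $z\to-\infty$. Suppose that the identity holds for all $j<k$, where $k<q$. Multiply by $z^{k+1}$ and pass to the limit along this sequence. By (2.1) and (2.2), the identity holds for $j=k$.

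If $\nu\le0$, the same induction applied to the positive measure $\mu-\nu$ never stops, and gives
$$M_j(\mu-\nu)=(-1)^jg^{(j)}(0)\quad\text{for all }j\in\mathbb N.\tag{2.3}$$
This is impossible if $c<0$. ∎

Put $F=C_{s^q\nu}$ and $U=C_{s^q\mu}$. By Lemma 2.1,
$$D(z):=z^q\big(C_\nu-C_\mu+g^\sharp\big)(z)=F(z)-U(z)+E_1(z),$$
where $E_1$ is holomorphic off $i\mathbb R$, real on the real axis, and $E_1(z)=d_1/z+O(z^{-2})$ in $\Sigma$. For $\Re z<0$ we have $D(z)=z^qR(-z)$.

### 2.2. The Blaschke product

Let $Z$ be the sequence of zeros of $R$ in $[a,\infty)$, with multiplicities, and let $Z(X)$ count those not exceeding $X$. The Blaschke condition gives $\sum_{\zeta\in Z}1/\zeta<\infty$. Set
$$B(z)=\pm\prod_{\zeta\in Z}\frac{\zeta-z}{\zeta+z},\qquad h=R/B\in H^2,$$
with the sign chosen so that $h<0$ on $[a,\infty)$. Then $B\ge0$ on $\Lambda$, $B=0$ on $\operatorname{supp}\mu$, and $B(z)B(-z)=1$.

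For $0\le\eta<\pi/2$ we have
$$I_\eta(X):=\int_0^X\log\frac1{|B(se^{i\eta})|}\frac{ds}s=\sum_{\zeta\in Z}L_\eta(X/\zeta),\qquad L_\eta(T)=\int_0^T\log\Big|\frac{1+se^{i\eta}}{1-se^{i\eta}}\Big|\frac{ds}s .$$
The function $L_\eta(T)$ is $O(T)$ and increases to $4\sum_{j\text{ odd}}j^{-2}\cos j\eta=\pi(\frac\pi2-\eta)$. Hence, for $T\ge1$,
$$L_\eta(T)\,Z(X/T)\le I_\eta(X)\le\frac{\pi^2}2Z(TX)+C\sum_{\zeta>TX}\frac X\zeta.\tag{2.4}$$
In particular $I_0(X)=o(X)$.

Let $\Lambda'$ be the set of points of $\Lambda$ at distance at least $1$ from $Z$. It has density one. The function $s^{-1}\log|\frac{\zeta+s}{\zeta-s}|$ increases on $(0,\zeta)$ and decreases on $(\zeta,\infty)$. So its value at a point of $\Lambda'$ is at most its integral over the adjacent unit interval on the side of $\zeta$. Summing, we get
$$\sum_{s\in\Lambda',\,s\le X}\frac1s\log\frac1{B(s)}\le I_0(X+1).\tag{2.5}$$

### 2.3. The basic identity

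Let $\mathcal B$ be the unitary operator on $L^2(\mathbb R)$ which multiplies the Fourier transform $\int ve^{zy}dy$, $z\in i\mathbb R$, by $B(z)$. By the Paley–Wiener theorem:

- $\mathcal B$ maps $L^2(\mathbb R_-)$ into itself;
- $\mathcal Br$ is supported in $\mathbb R_+$ and has Laplace transform $h$;
- $\mathcal Be_s-B(s)e_s$ is supported in $\mathbb R_-$ and has transform $\frac{B(z)-B(s)}{s-z}$.

Apply $\mathcal B$ to $r=\int e_s\,d(\nu-\mu)+g-g\mathbf 1_{y<0}$, and recall that $B\mu=0$. We obtain
$$\mathcal Br=\int B(s)e_s\,d\nu(s)+\mathcal Bg\qquad\text{on }y>0.\tag{2.6}$$
Taking transforms on each of the two half-lines gives, for $\Re z\neq0$,
$$B(z)\big(C_\nu-C_\mu+g^\sharp\big)(z)=C_{B\nu}(z)+(\mathcal Bg)^\sharp(z).\tag{2.7}$$

**Lemma 2.2.** *The function $\mathcal Bg$ is analytic at $0$.*

This is proved in the Appendix.

**Lemma 2.3.** *There is a least $p\in\mathbb N$ such that $(\mathcal Br)^{(p)}(y)$ does not tend to $0$ as $y\downarrow0$.*

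*Proof.* By (2.6), the $j$-th derivative tends to $(-1)^jM_j(B\nu)+(\mathcal Bg)^{(j)}(0)$. If all these limits vanish, Lemma 2.2 gives $M_j(B\nu)\le C^{j+1}j!$. Then $B(s)\le e^{-\delta s}$ for some $\delta>0$ and all large $s\in\Lambda$. This contradicts (2.5), since $I_0(X)=o(X)$. ∎

Define
$$\sigma=s^pB\nu\ge0,\qquad H=C_\sigma,\qquad\beta=p-\tfrac12-\alpha,$$
and let $\|\sigma\|\in(0,\infty]$ be the mass of $\sigma$. Multiplying (2.7) by $z^p$ and using (2.1) and (2.2), we arrive at
$$z^{p-q}B(z)D(z)=H(z)+E_2(z).\tag{2.8}$$
Here $E_2$ is holomorphic off $i\mathbb R$, real on the real axis, and $E_2(z)=d_2/z+O(z^{-2})$ in $\Sigma$. By the definition of $p$, we have $d_2\neq\|\sigma\|$.

**Lemma 2.4.** *We have $Z(X)=O(\log^2X)$.*

*Proof.* Let $z\to\infty$ on the ray $\arg z=\pi/4$. If $\|\sigma\|<\infty$, then $z(H+E_2)\to d_2-\|\sigma\|\ne0$. Otherwise $|z|\,\Im H(z)\gtrsim\sigma([0,|z|])\to\infty$. In both cases $|H+E_2|\gtrsim1/|z|$, while $D$ is bounded. By (2.8), $\log(1/|B(z)|)=O(\log|z|)$. Now apply (2.4). ∎

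Fix $s_*\in\Lambda$ with $B(s_*)>0$. List the zeros to the right of $s_*$ as
$$\zeta_1\le\zeta_1'\le\zeta_2\le\zeta_2'\le\cdots.$$
On $(s_*,\infty)$, the function $B$ is negative exactly on the intervals $(\zeta_k,\zeta_k')$. These contain no point of $\Lambda$, so $\zeta_k'-\zeta_k\le1$.

## 3. The blocks of the support

### 3.1. Distribution of signs

Put $F_0(z)=-\frac{\pi c}{\sin\pi\gamma}(-z)^\gamma$ if $\gamma>0$, and $F_0(z)=c'-c\log(-z)$ if $\gamma=0$. Boundary values on $\mathbb R_+$ are always taken from above. Thus $\Im F_0(s)=\pi cs^\gamma$. The following lemma is proved in the Appendix.

**Lemma 3.1.** *For a suitable real $c'$, we have $zF(z)=F_0(z)+O(|z|^{\gamma-\varepsilon})$ as $z\to\infty$ in any closed sector avoiding the positive axis. As $s\to+\infty$,*
$$sF(s)=\Re F_0(s)-\pi cs^\gamma\cot\pi(s-a)+O\big(s^{\gamma-\varepsilon}/\operatorname{dist}(s,\Lambda)\big).$$

Set
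$$V(s)=\frac{sU(s)-d_1-\Re F_0(s)}{\pi cs^\gamma}.$$

**Lemma 3.2.** *Uniformly over intervals $J\subset[X,2X]$,*
$$\big|\{s\in J\mid H(s)+E_2(s)<0\}\big|=\int_J\Big(\frac12+\frac1\pi\arctan V\Big)ds+O(X^{1-\varepsilon}).\tag{3.1}$$

*Proof.* The function $sU(s)$ increases between its poles, so $V'\ge-C(1+|V|)/X$ there. Thus $\arctan V(s)+C's/X$ increases between the poles. By Lemma 2.4, $\arctan V$ has total variation $O(\log^2X)$ on $J$.

We have $B>0$ outside a subset of $J$ of measure $O(\log^2X)$. Where $B>0$, (2.8) and Lemma 3.1 show that $H+E_2$ has the sign of
$$-\cot\pi(s-a)-V(s)+O\big(X^{-\varepsilon}/\operatorname{dist}(s,\Lambda)\big).$$
The error term is $O(X^{-\varepsilon/2})$ outside a set of measure $O(X^{1-\varepsilon/2})$.

For a constant $v$, the set $\{-\cot\pi(s-a)<v\}$ has measure $\frac12+\frac1\pi\arctan v$ in each unit interval. Compare $V$ with its infimum and supremum on each unit interval, and sum. The total error of this comparison is controlled by the variation of $\arctan V$. ∎

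### 3.2. Rescaling

Let $\mathcal P$ be the class of functions that are holomorphic on $\mathbb C\setminus[0,\infty)$, real on the negative axis, and have non-negative imaginary part in the upper half-plane. We use two standard facts, cf. [5].

- **(P1)** A sequence in $\mathcal P$ has a locally uniformly convergent subsequence if its values at $-1$ are bounded and its derivatives are bounded at some points tending to $-1$. Along a convergent sequence the representing measures converge vaguely.
- **(P2)** Let $\varphi\in\mathcal P$, $\Im\lambda\le0$ and $\varphi\not\equiv\lambda$. Then $\arg(\varphi-\lambda)\in[0,\pi]$ is the Poisson integral of its boundary values. Hence $\varphi_n\to\varphi$ in $\mathcal P$ implies weak-$*$ convergence of these boundary values.

Put
$$B_{\rm av}(X)=\frac1X\sum_{s\in\Lambda\cap[2X,4X]}B(s).$$
For all large $X$,
$$X^{\beta+1/2}B_{\rm av}(X)\asymp\sigma([2X,4X])\lesssim XH(-X).\tag{3.2}$$

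**Lemma 3.3.** (a) *We have $\|\sigma\|=\infty$, so that $xH(-x)\to\infty$. The integer $p$ is odd.*

(b) *For $X=\zeta_k\to\infty$ we have $\sigma([2X,4X])\asymp XH(-X)$. Also $D(Xz)=O(X^{\gamma-1})$, locally uniformly in $\Sigma\setminus[0,\infty)$.*

(c) *If $B_{\rm av}(\zeta_k)\to0$, then $\zeta_{k+1}/\zeta_k\to1$ and $H(\zeta_kz)/H(-\zeta_k)\to(-z)^{-1/2}$.*

*Proof.* Let $X=\zeta_k$. It suffices to argue along a subsequence of an arbitrary subsequence. Define two elements of $\mathcal P$:
$$F_*(z)=F_0(z)-F_0(-1),\qquad U_X(z)=X^{-\gamma}\big(XzU(Xz)-d_1-F_0(-X)\big).$$
By Lemma 3.1, locally uniformly in $\Sigma\setminus[0,\infty)$,
$$X^{1-\gamma}zD(Xz)=F_*(z)-U_X(z)+o(1).\tag{3.3}$$
The left side vanishes at $-1$ and at $-\zeta_k'/X$, counted with multiplicity. By Rolle's theorem and (P1), we may assume that $U_X\to U_*$. This proves the bound on $D$.

Next observe that
$$\frac12+\frac1\pi\arctan V(Xs)=1-\frac1\pi\arg\big(U_X(s)-\overline{F_*(s)}\big).$$
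Approximate $F_*$ by step functions and apply (P2) and (3.1). On compact subsets of $(0,\infty)$ we obtain the weak-$*$ convergence
$$\mathbf 1_{\{(H+E_2)(Xs)<0\}}\rightharpoonup\xi(s):=1-\frac1\pi\arg\big(U_*(s)-\overline{F_*(s)}\big).\tag{3.4}$$
Since $\Im F_*(s)>0$, we have $0<\xi<1$ almost everywhere.

(a) Suppose that $\|\sigma\|<\infty$. Then the functions $XzH(Xz)\in\mathcal P$ tend to the constant $-\|\sigma\|$. By (P2) with real $\lambda$, their boundary values do so locally in measure. Hence $Xs\,(H+E_2)(Xs)\to d_2-\|\sigma\|\ne0$ locally in measure, which contradicts $0<\xi<1$.

So $\|\sigma\|=\infty$. Now (2.8) gives $(-x)^ph(x)=(H+E_2)(-x)>0$ for large $x$. As $h<0$, the integer $p$ is odd.

(b) By (P1) we may assume that $H(Xz)/H(-X)\to\Psi(z)$, where $\Psi(-1)=1$. By (a), $E_2(Xs)/H(-X)\to0$. Therefore (3.4) and (P2) give $\arg(\Psi+\delta)\le\pi\xi\le\arg(\Psi-\delta)$ almost everywhere, for $0<\delta<1$. The boundary values of $\Psi$ are finite and non-zero almost everywhere, so
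$$\arg\Psi=\pi\xi\quad\text{a.e. on }(0,\infty).\tag{3.5}$$
In particular the measure of $\Psi$ charges $(2,4)$. Vague convergence gives $\sigma([2X,4X])\gtrsim XH(-X)$, and (3.2) gives the reverse inequality.

(c) For $x\in[X,2X]$, it follows from (2.8), (b) and (3.2) that
$$D(-x)=(-x)^{q-p}B(x)(H+E_2)(-x)=O\big(X^{\gamma-1}B_{\rm av}(X)\big).$$
So $U_*=F_*$ by (3.3), and $\xi=\frac12$. Then $\Psi=(-z)^{-1/2}$ by (3.5) and (P2).

The measure of $F_*$ has full support in $\mathbb R_+$. So for each $\delta>0$ the measure $\mu$ eventually charges $((1+\delta)X,(1+2\delta)X)$. As $\operatorname{supp}\mu\subset Z$, we get $\zeta_{k+1}/\zeta_k\to1$. ∎

We define $m(w)$ by $p=2m+1$. Thus $\beta=2m+\frac12-\alpha$.

### 3.3. Pairs of zeros and blocks

For two terms $\zeta\le\zeta'$ of $Z$, introduce the holomorphic function
$$\psi(s)=\frac{s^pB(s)}{(s-\zeta)(s-\zeta')}.$$
Denote it by $\psi_k$ when $(\zeta,\zeta')=(\zeta_k,\zeta_k')$.

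**Lemma 3.4.** *We have $\zeta_{k+1}-\zeta_k'\to\infty$. For large $k$, the measure $\mu$ charges $\{\zeta_k,\zeta_k'\}$, and there is $s_k\in[\zeta_k,\zeta_k']$ with*
$$\int\psi_k(s)(s-s_k)\,d\nu(s)=O(1/s_k).\tag{3.6}$$

*Proof.* For $\Re z>0$, rewrite (2.8) as
$$\int\frac{s^pB(s)-s^qz^{p-q}B(z)}{s-z}\,d(\nu-\mu)(s)=z^{p-q}B(z)E_1(z)-E_2(z).$$
The integrand is holomorphic across $s=z$. Let $X=\zeta\le\zeta'$ be consecutive terms of $Z$, with $X\to\infty$ and $\zeta'-\zeta$ bounded. Evaluate at $z=\zeta$, and take the divided difference at $\zeta,\zeta'$. This gives
$$\int\psi(s)(s-\zeta')\,d(\nu-\mu)=O(X^{-1}),\qquad\int\psi\,d(\nu-\mu)=O(X^{-2}).\tag{3.7}$$

We claim that $\int\psi\,d\mu>0$ for large $X$. Outside $[\zeta,\zeta']$ the measure $\psi\nu$ is positive, and its mass there is $\gtrsim X^{-2}\sigma([0,X/2])$. By Lemma 3.3(a), this dominates the error in (3.7). It remains to show that the boundedly many points of $\Lambda\cap[\zeta,\zeta']$ are negligible.

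Write $\psi=\Pi\psi^0$, where the polynomial $\Pi$ carries the zeros of $\psi$ in $[X/2,2X]$. By Lemma 2.4, $\deg\Pi=O(\log^2X)$, and the logarithmic derivative of $\psi^0$ is $O(X^{-1}\log^2X)$ on $J=[X-\sqrt X,X+\sqrt X]$. Markov's inequality for $\Pi'$ now shows that $|\psi|\ge\frac13\max_J|\psi|$ on a subinterval of length $\gtrsim\sqrt X/\log^4X$. So each single point contributes $o(\int_J|\psi|\,d\nu)$. The claim follows.

Note that $\psi\mu$ is carried by $\{\zeta,\zeta'\}$. If $(\zeta,\zeta')=(\zeta_k',\zeta_{k+1})$, counting the zeros of $\psi$ to the right of $s_*$ gives $\psi\le0$ on $[\zeta,\zeta']$. This contradicts the claim, so $\zeta_{k+1}-\zeta_k'\to\infty$.

If $(\zeta,\zeta')=(\zeta_k,\zeta_k')$, the same count gives $\psi_k\ge0$ on $[\zeta_k,\zeta_k']$, and hence on all of $\Lambda$. So $\psi_k\mu$ is a non-zero positive measure. Let $s_k$ be its barycentre. Then (3.6) follows from (3.7). ∎

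Lemma 3.4 proves the assertions of Theorem 1.1 about blocks. After enlarging $s_*$, we may assume that $s_k$ is defined and strictly increasing for all $k\ge1$. Then
$$n_{k+k_0}=s_k+O(1)\quad\text{for a fixed }k_0,\qquad Z(s_k)=2k+O(1).\tag{3.8}$$

## 4. Growth of the exponents

Put $b(z)=\prod_{j\ge1}\frac{s_j-z}{s_j+z}$. Replacing $\zeta_j$ or $\zeta_j'$ by $s_j$ changes the corresponding factor of $B(s)$ by $O(s/(s+s_j)^2)$. The sign and the remaining factors contribute $1+O(1/s)$. By Lemma 2.4, uniformly in $s\ge a$ and in $k$,
$$B(s)=b(s)^2+O(s^{-1/2}),\qquad s^{-p}\psi_k(s)(s-s_k)=\frac{b(s)^2}{s-s_k}+O\Big(\frac{s^{-1/2}}{s+s_k}\Big).\tag{4.1}$$

The next lemma reflects the dilation invariance of the critical weight. It is proved in the Appendix.

**Lemma 4.1.** *Let*
$$A_k=\sqrt{s_k}\int_0^\infty\frac{b(s)^2}{s+s_k}\frac{ds}{\sqrt s},\qquad Y_k=\sqrt{s_k}\int_0^\infty\frac{b(s)^2}{s-s_k}\frac{ds}{\sqrt s}.$$
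*Then the partial sums of $\sum_kA_kY_k$ are bounded.*

### 4.1. Proof of Theorem 1.1 when $\beta\ne0$

*Step 1: $B_{\rm av}(\zeta_k)\to0$.* Let $X=\zeta_k$. By (3.6),
$$T_k:=\int\psi_k(s)(s-s_k)s^{-\beta}d\nu=\int\psi_k(s)(s-s_k)(s^{-\beta}-s_k^{-\beta})\,d\nu+O(X^{-1-\beta}).$$
The last integrand has the sign of $-\beta$, or vanishes, at every point of $\Lambda$. The interval $[2X,4X]$ contributes $\gtrsim X^{-1-\beta}\sigma([2X,4X])$ in absolute value, and $\sigma([2X,4X])\to\infty$ by Lemma 3.3. So (3.2) gives, for large $k$,
$$-\operatorname{sgn}(\beta)\sqrt{s_k}\,T_k\gtrsim B_{\rm av}(\zeta_k).$$

We have $s^{p-\beta}\nu\{s\}=cs^{-1/2}(1+O(s^{-\varepsilon}))$. Also $|b(z)^2/(z-s_k)|\le1/|z+s_k|$ for $\Re z>0$, so this function has derivative $O(1/(s(s+s_k)))$ at $s>0$. Using (4.1) and replacing the sum by an integral, we get $\sqrt{s_k}\,T_k=cY_k+O(s_k^{-\varepsilon})$. Together with a similar comparison for $A_k$, this yields $\delta>0$ such that
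$$-\operatorname{sgn}(\beta)Y_k\ge\delta B_{\rm av}(\zeta_k)-Cs_k^{-\varepsilon},\qquad A_k\ge\delta B_{\rm av}(\zeta_k)-Cs_k^{-\varepsilon}.$$
Since $0\le A_k\le\pi$ and $B_{\rm av}$ is bounded,
$$-\operatorname{sgn}(\beta)A_kY_k\ge\delta^2B_{\rm av}(\zeta_k)^2-C's_k^{-\varepsilon}.$$
By Lemma 2.4, $\sum s_k^{-\varepsilon}<\infty$. Lemma 4.1 now gives $\sum B_{\rm av}(\zeta_k)^2<\infty$.

*Step 2: $\beta>0$.* By Lemma 3.3(c), $H(Xz)/H(-X)\to(-z)^{-1/2}$ as $X\to\infty$ through all real values. In particular $H(-2X)/H(-X)\to2^{-1/2}$, whence $H(-X)=X^{-1/2+o(1)}$. By (3.2),
$$B_{\rm av}(X)\le X^{-\beta+o(1)},\tag{4.2}$$
and by Lemma 3.3(b) equality holds for $X=\zeta_k$. Since $B_{\rm av}$ is bounded and $\beta\neq0$, we conclude that $\beta>0$.

*Step 3: counting the zeros.* Fix $\eta\in(0,\pi/3)$. On the ray $\arg z=\eta$ we have $|H+E_2|=|z|^{-1/2+o(1)}$. There we also have $D(z)=O(|z|^{\gamma-1})$, by Lemma 3.3(b) and $\zeta_{k+1}/\zeta_k\to1$. So (2.8) gives $|B(z)|\ge|z|^{-\beta+o(1)}$, and
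$$I_\eta(X)\le(\beta/2+o(1))\log^2X.$$

On the other hand, let $\delta>0$. By (4.2), all but $o(X)$ points $s\in\Lambda\cap[2X,4X]$ satisfy $B(s)\le s^{-\beta+\delta}$. So (2.5) gives
$$I_0(X)\ge(\beta/2+o(1))\log^2X.$$

Insert these two estimates in (2.4), where the last sum is $O(T^{-1}\log^2(TX))$. Let $X\to\infty$, then $T\to\infty$, then $\eta\to0$. We obtain
$$Z(X)\sim\frac\beta{\pi^2}\log^2X.$$
By (3.8), $\log^2n_k\sim2\pi^2k/\beta$. This is assertion (i). ∎

### 4.2. Proof of Theorem 1.1 when $\beta=0$

Now $q=p$ is odd, $\gamma=\frac12$, $\Re F_0=0$ on $\mathbb R_+$, and $F(z)\sim\pi c(-z)^{-1/2}$. For $x\in\Lambda$ we have $D(-x)=(-x)^qR(x)\ge0$. Hence $U(-x)=O(x^{-1/2})$, and $G:=F+U$ satisfies $G(-x)\asymp x^{-1/2}$.

*Step 1: a conserved quantity.* We claim that there is $\kappa\in(0,\infty)$ such that
$$N(z):=-zH(z)G(z)\to\pi^2c^2\kappa\tag{4.3}$$
as $z\to\infty$ in closed sectors avoiding the positive axis.

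The proof of Lemma 3.2 also gives, for intervals $J\subset[X,2X]$,
$$|\{s\in J\mid G(s)<0\}|=\int_J\Big(\frac12-\frac1\pi\arctan V\Big)ds+O(X^{1-\varepsilon}).$$
The function $H_X=H(X\,\cdot)/H(-X)$ has real boundary values, and $|H_X(i)|\ge2^{-1/2}$. By (P2), the harmonic measure at $i$ of the set $\{|H_X|<\delta\}$ equals
$$\frac1\pi\big(\arg(H_X(i)-\delta)-\arg(H_X(i)+\delta)\big)=O(\delta).$$
Take $\delta=C/(XH(-X))$. We see that dropping $E_2$ in (3.1) costs $O(1/H(-X))$. Adding the two formulas, we get
$$\int_J\chi\,ds=O\Big(X^{1-\varepsilon}+\frac1{H(-X)}\Big),\qquad\chi:=\mathbf 1_{\{H<0\}}+\mathbf 1_{\{G<0\}}-1.\tag{4.4}$$

The boundary values of $\arg N$ are $\pi\chi$ on $\mathbb R_+$ and $0$ on $\mathbb R_-$. Put $\Xi(s)=\int_0^s\chi$. The Poisson formula and an integration by parts give
$$\log\frac{N(z)}{N(-1)}=\int_0^\infty\Xi(s)\Big(\frac1{(s-z)^2}-\frac1{(s+1)^2}\Big)ds.\tag{4.5}$$
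By (4.4) and Lemma 3.3(a), $\Xi(s)=o(s)$. Hence $N(-x)=x^{o(1)}$, that is, $H(-x)=x^{-1/2+o(1)}$. A second use of (4.4) gives $\Xi(s)=O(s^{1-\varepsilon})$. So the integral in (4.5) has a finite real limit, which proves (4.3).

*Step 2: the limit equation.* Let $X=s_k$. Any subsequence has a further subsequence along which $\sqrt X\,U(Xz)\to\pi cW(z)$ in $\mathcal P$ and $b(Xz)\to b_*(z)$ in the right half-plane. By (4.1) and Vitali's theorem, $B(Xz)\to b_*(z)^2$. Multiply (2.8) by $-zG(z)$, rescale, and use (4.3). We find
$$b_*(z)^2\big(1+zW(z)^2\big)=\kappa.\tag{4.6}$$

Thus $b_*\not\equiv0$, and the sums $\sum_j\min(s_j/X,X/s_j)$ stay bounded. Consequently $b(Xz)$ is locally bounded, and converges, on $\mathbb C\setminus(-\infty,0]$. So $|b_*|=1$ on $i\mathbb R\setminus\{0\}$, and the relation $b_*(z)b_*(-z)=1$ extends $b_*$ meromorphically to $\mathbb C\setminus\{0\}$. Since $b_*(1)=0$, we have $|b_*|<1$ in the right half-plane.

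By Hurwitz's theorem, the poles of $U(Xz)$ can accumulate in $(0,\infty)$ only at zeros of $b_*$. So $W$ is meromorphic on $\mathbb C\setminus\{0\}$, with simple poles. By (4.6), the zeros of $b_*$ are simple and are exactly the poles of $W$. Hence $s_{k+1}/s_k$ tends to the first zero of $b_*$ to the right of $1$, or to $\infty$ if there is none. It remains to show that this limit depends only on $\kappa$.

*Step 3: solving the limit equation.* Between two consecutive poles, $W$ has a zero, and there $b_*^2=\kappa$. If $\kappa\ge1$ this is impossible. In that case $1$ is the only zero of $b_*$, and $Q=\infty$.

Let $\kappa<1$. By (4.6) and the reflection relation,
$$\kappa-b_*(z)^2=zW(z)^2b_*(z)^2,\qquad1-\kappa b_*(z)^2=zW(-z)^2.$$
Put $\omega(v)=b_*(e^v)/\sqrt\kappa$. Then $(1-\omega^2)(1-\kappa^2\omega^2)$ is the square of a meromorphic function $\Omega$. Comparing orders at zeros and poles shows that $\omega'/\Omega$ is entire. Therefore $\omega=\operatorname{sn}(\varphi,\kappa)$, where $\varphi$ is entire, real on $\mathbb R$, and $\varphi(0)=0$.

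Let $K,K'$ be the complete elliptic integrals for the modulus $\kappa$. Recall that $|\operatorname{sn}\varphi|=\kappa^{-1/2}$ exactly when $\Im\varphi\in K'/2+K'\mathbb Z$. This follows from $\operatorname{sn}(\varphi+iK')=1/(\kappa\operatorname{sn}\varphi)$ and the maximum principle.

So $|\Im\varphi|<K'/2$ in the strip $|\Im v|<\pi/2$, with equality on its edges. The bounded harmonic function $\Im\varphi$ must then equal $\pm K'\Im v/\pi$. Thus $\varphi(v)=\pm K'v/\pi$, and the zeros of $b_*$ are the integer powers of
$$Q=\exp(2\pi K/K').$$
This number does not depend on the subsequence. By (3.8), assertion (ii) follows, and Theorem 1.1 is proved. ∎

## 5. Applications in function theory

*Proof of Theorem 1.2(a).* The coefficients $w_n$ eventually have one sign, so the series of $w$ converges in $\mathscr H_a$. Hence $\mathcal Br=\sum B(n+a)w_ne_{n+a}$, and this function is not zero. Choose a polynomial $\Pi$ of degree $\ell$ with $\Pi(n+a)w_n>0$ whenever $w_n\ne0$. Then $\Pi(-d/dy)\mathcal Br$ is positive and decreasing on $y>0$, so it does not tend to $0$ at the origin. Thus $2m+1=p\le\ell$. ∎

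*Proof of Theorem 1.3.* The function $w$ has a singularity of order $\alpha$. Its constant coefficient is negative and all the others are positive. So $w\notin\mathcal A_+$. If $S(w)$ is infinite, then $m=0$ by Theorem 1.2(a), and hence $\alpha\le\frac12$. This proves (i).

Now let $\alpha\le\frac12$, $u=Pw$ and $\rho=2a$. The value $u(1)$ is finite, because Lemma 2.1 gives $u(1)=\lambda$ when $S(w)$ is infinite. A direct computation shows that
$$(n+\rho)\langle u-w,t^n\rangle=u(1)-\lambda+\Phi_n-\Theta_n,$$
where
$$\Phi_n=\frac{\Gamma(1+\alpha)\Gamma(n+\rho+1)}{\Gamma(n+\rho+1+\alpha)},\qquad\Theta_n=\sum_{j\ge1}\frac{ju_j}{n+j+\rho}.$$
By (1.1), this expression is non-negative and vanishes on $S(w)$. Letting $n\to\infty$ gives $u(1)\ge\lambda>0$. So $S(w)\ne\emptyset$, and $\Theta_n>0$ for $n\in S(w)$. In particular $S(w)$ contains some $n\ge1$.

For any such $n$, the relation $\Phi_{n-1}=(1+\frac\alpha{n+\rho})\Phi_n$ yields $\Theta_{n-1}\le(1+\frac\alpha{n+\rho})\Theta_n$. Since $\alpha(2n+\rho-1)<n+\rho$, we get
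$$\sum_{j\ge1}\frac{ju_j\,(j-n)}{(n+j+\rho-1)(n+j+\rho)}=\Theta_n-(2n+\rho-1)(\Theta_{n-1}-\Theta_n)>0.\tag{5.1}$$
So $S(w)$ contains some $j>n$, and is infinite. Theorem 1.1 now gives (iii), and (ii) except for the finiteness of $Q$.

Let $\alpha=\frac12$, and let $1\le N<N'$ be consecutive elements of $S(w)$. Multiply (5.1) by $nu_n$ and sum over $n\le N$. The terms with $j\le N$ cancel by antisymmetry. Hence there is $\delta>0$, independent of $N$, with
$$\delta\le\sum_{n\le N}nu_n\sum_{j\ge N'}u_j\lesssim N\Theta_N\Theta_{N'}=N\Phi_N\Phi_{N'}\lesssim\sqrt{N/N'}.$$
Thus $Q<\infty$. ∎

*Proof of Theorem 1.2(b).* Put $\alpha_0=\alpha-2m\le\frac12$. We first find power series $w^0=\sum w_nt^n$ and $u^0=\sum u_n^0t^n$ on $[0,1)$ such that:

- $w_0<0$, $w_n>0$ for $n\ge1$, and $w_n=cn^{-1-\alpha_0}(1+O(1/n))$;
- $u^0$ has non-negative coefficients and is not a polynomial;
- $r^0=w^0-u^0$ lies in $\mathscr H_a$, and the pair $(w^0,u^0)$ satisfies (1.1).

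If $\alpha_0>0$, Theorem 1.3 provides them. If $\alpha_0\le0$, take $w^0=-1+\sum_{n\ge1}n^{-1-\alpha_0}t^n$. Consider the elements of $\mathscr H_a$ of the form $w^0-v$, where $v$ is a power series on $[0,1)$ with non-negative coefficients. They form a convex set containing $-1$. This set is closed: along a convergent sequence the functions $v$ are locally bounded in the unit disc, and Montel's theorem applies.

Let $r^0=w^0-u^0$ be its element of least norm. Varying one coefficient gives (1.1). Since $w^0\to+\infty$ at $1$, the series $u^0$ is not a polynomial.

In the variable $y$, let $r$ be the convolution of $r^0$ with $2m$ copies of $e_{a/2}$. Then $r\ne0$ and $(d/dy+a/2)^{2m}r=r^0$. Solving this equation gives $r=f-u+g$, where
$$f=\sum_n\frac{w_n\,e_{n+a}}{(n+a/2)^{2m}},\qquad u=\sum_n\frac{u^0_n\,e_{n+a}}{(n+a/2)^{2m}},\qquad g=\Pi(y)e_{a/2},\quad\deg\Pi<2m.$$
The function $w=f+g$ has a singularity of order $\alpha$, and $u=w-r\in\mathcal A_+$. The Laplace transform of $r$ is that of $r^0$ divided by $(x+a/2)^{2m}$. So (1.1) holds for $(w,u)$. Thus $Pw=u\neq w$, and Theorem 1.1 applies.

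Now $\mathcal Br$ is the convolution of $\mathcal Br^0\in L^2(\mathbb R_+)$ with $2m$ copies of $e_{a/2}$. Hence $p\ge2m$. On $y>0$, the function $\mathcal Bg$ has the same form as $g$, as one sees by differentiating $\mathcal Be_s=B(s)e_s$ in $s$. Therefore
$$\Big(\frac d{dy}+a\Big)\Big(\frac d{dy}+\frac a2\Big)^{2m}\mathcal Br=-\sum_{n\ge1}nw_nB(n+a)e_{n+a},$$
which does not tend to $0$ at the origin. So $p\le2m+1$. As $p$ is odd, $p=2m+1$. ∎

*Proof of Corollary 1.4.* Near $t=1$, the function $w$ is a convergent Puiseux series in $1-t$, with exponents greater than $-\frac12$.

Suppose that a non-integer exponent occurs, and let $\alpha\in\mathbb Q$ be the least one. Cauchy's formula in a slit disc shows that, up to a function analytic at $1$,
$$w(t)=\int_1^{1+\delta}\frac{\phi(x)}{x-t}\,dx,\qquad\phi(x)=c_1(x-1)^\alpha\big(1+O((x-1)^\varepsilon)\big),\quad c_1\ne0.$$
The Taylor coefficients $\int_1^{1+\delta}\phi(x)x^{-n-1}dx$ satisfy (1.2). So the conclusion follows from Theorem 1.1.

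Otherwise $w$ is analytic at $1$. Suppose that $S(w)$ is infinite. Then (2.3), with $\nu=0$ and $g=w$, shows that $Pw$ is analytic at $y=0$ and equals $w$ near this point. Let $(0,y_0)$ be the largest interval on which $r=0$ almost everywhere. Just to the right of $y_0$, the function $r$ is a non-zero convergent Puiseux series, so it has constant sign. Hence $R(x)\neq0$ for large $x$, a contradiction. So $Pw$ is a polynomial. ∎

## 6. Appendix

*Proof of Lemma 2.2.* For $|\arg z|\le3\pi/4$ we have
$$\log^+|B(z)|\le C\sum_{\zeta\in Z}\min(|z|/\zeta,1)=o(|z|).$$
Put $k(v)=\int_0^\infty B(-i\xi)e^{i\xi v}d\xi$ for $\Im v>0$. Rotating the ray of integration by angles up to $\pm\pi/4$ continues $k$ to $-\pi/4<\arg v<5\pi/4$. It also gives $k(v)=O(1/|v|)$ for $-\pi/6\le\arg v\le7\pi/6$, with $v$ bounded away from $0$.

The positive-frequency part of $\mathcal Bg$ is the boundary value of
$$\frac1{2\pi}\int_{\mathbb R}g(x)k(y-x)\,dx,\qquad\Im y>0.$$
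Let $g$ be holomorphic near the disc $|x|\le\delta$, and replace $[-\delta,\delta]$ by the lower semicircle. For $|y|<\delta/2$ and $x$ on the new contour, we have $-\pi/6\le\arg(y-x)\le7\pi/6$ and $|y-x|\ge|x|/2$. By the Cauchy–Schwarz inequality, the integral is holomorphic in $|y|<\delta/2$. The negative-frequency part is its complex conjugate on the real axis. ∎

*Proof of Lemma 3.1.* If $\gamma>0$, assume that $\varepsilon<\gamma$. Let $\tau=x^q\nu-cx^{\gamma-1}dx$ on $[a,\infty)$. By (1.2), $\tau([a,x])=\tau_0+O(x^{\gamma-\varepsilon})$, where $\tau_0=0$ if $\gamma>0$. Integration by parts gives $zC_\tau(z)=-\tau_0+O(|z|^{\gamma-\varepsilon})$ in the sectors considered.

The function $cz\int_a^\infty x^{\gamma-1}(x-z)^{-1}dx$ equals $F_0(z)+O(1)$ if $\gamma>0$, and $-c\log(1-z/a)$ if $\gamma=0$. This proves the first assertion.

For $z=s>0$, the same integration by parts handles the part $|x-s|>s/2$ of $C_\tau(s)$. On $|x-s|\le s/2$, where we take the principal value, there are three contributions:

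- The error term in (1.2) gives $O\big(s^{\gamma-1-\varepsilon}(\log s+1/\operatorname{dist}(s,\Lambda))\big)$.
- The sum and the integral of $(x^{\gamma-1}-s^{\gamma-1})/(x-s)$ differ by $O(s^{\gamma-2})$.
- The sum of $1/(x-s)$ equals $-\pi\cot\pi(s-a)+O(1/s)$, while its principal value integral vanishes. This term carries the factor $cs^{\gamma-1}$.

Multiplying by $s$ and decreasing $\varepsilon$ gives the second assertion. ∎

*Proof of Lemma 4.1.* Put $v_k=\log s_k$ and
$$\phi(v)=b(e^v)^2=\prod_j\tanh^2\frac{v-v_j}2,\qquad\theta(v)=\frac1{2\cosh(v/2)}.$$
Then $A_k=\int\phi(v)\theta(v-v_k)\,dv$ and $Y_k=\int\frac{\phi(v)\,dv}{2\sinh((v-v_k)/2)}$.

The two kernels $\theta(v')/(2\sinh\frac v2)$ and $\theta(v-v')/\sinh v$ have the same symmetrization in $(v,v')$, namely
$$\frac{\sinh((v+v')/2)}{2\sinh v\,\sinh v'}.$$
Since $\phi(v_k)=0$, all integrals converge absolutely, and
$$A_kY_k=\int\frac{(\theta*\phi)(v)\,\phi(v)}{\sinh(v-v_k)}\,dv.$$
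Write $\phi=\phi_-\phi_+$, where $\phi_-$ collects the factors with $j\le n$. As $\phi_-'/\phi_-=\sum_{k\le n}2/\sinh(v-v_k)$, we get
$$2\sum_{k\le n}A_kY_k=\int(\theta*\phi)\,\phi_+\phi_-'\,dv.$$

We have $0\le\theta*\phi\le\pi$ and $0\le\phi_\pm\le1$. On $(v_n,\infty)$ the function $\phi_-$ is monotone, so this range contributes at most $\pi$.

On $J=[-T,v_n]$ write $\phi_+\phi_-'=\phi'-\phi_-\phi_+'$. The function $\phi_+$ is monotone there, so the second term contributes at most $\pi$ in absolute value. After an integration by parts, the first term contributes
$$O(1)-\int_J\int_{\mathbb R}\theta'(v-v')\phi(v)\phi(v')\,dv'\,dv.$$
The integral over $J\times J$ vanishes because $\theta'$ is odd. The rest is bounded by $\int|v\,\theta'(v)|\,dv=\pi$. These bounds are independent of $T$ and $n$. ∎
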